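# Client Codimension Determines the Communication Cost of Minimax-Optimal Deep Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for deep federated regression usually concern an exact minimizer of the pooled empirical risk, whereas practitioners run Federated Averaging (FedAvg). We analyze FedAvg itself, with partial participation and one local epoch, on infinitely wide deep ReLU networks. The population lies on a $d$-dimensional manifold, and each of $m$ random clients holds $n$ samples from its own $k$-dimensional submanifold. Every client is therefore singular with respect to the population. When the clients' tangent spaces span that of the population, we show that $T$ rounds with local training time $\tau$ resolve the regression function exactly up to frequency

$$\min\{(T\tau)^{1/(d+1)},\ T^{1/(d-k)}\}.$$

For $\beta$-Hölder targets with $1/2\le\beta<(d+1)/2$, the minimax risk for nonparticipating clients is $m^{-2\beta/(d-k)}+(mn)^{-2\beta/(2\beta+d)}$, and FedAvg attains it. These rates are sharp up to constants, apart from one logarithm when $k=d-1$. With enough data, FedAvg needs $\Theta(\varepsilon^{-(d-k)/2\beta})$ rounds to reach risk $\varepsilon$, while minibatch SGD needs $\Omega(\varepsilon^{-(d+1)/2\beta})$. If the clients instead lie in level sets of a common function, the gain disappears. The value of local training is thus governed by the clients' codimension and by whether they cross.

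## 1 Introduction

In federated learning, many clients train one model without pooling their data. The standard algorithm is FedAvg (McMahan et al., 2017). In each round, a few clients run stochastic gradient descent (SGD) from the current model, and a server averages their results. Most clients never take part, so the model must also serve nonparticipating clients (Yuan et al., 2022; Hu et al., 2023).

Chakraborty and Bartlett (2024) studied this problem for deep regression under two-stage sampling. For nonparticipating clients they obtained, up to an arbitrarily small loss in the exponent, the bound

$$\Delta\, m^{-2\beta/(2\beta+d)}+(mn)^{-2\beta/(2\beta+d)}. \tag{1}$$

Here $d$ is the intrinsic dimension of the population, and $\Delta\le1$ measures heterogeneity through the KL-divergence. Their estimator minimizes the pooled squared error exactly. They left open both the minimax rate in $(m,n)$ and the optimization error.

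Optimization theory does not fill this gap. Even when all clients share a minimizer, FedAvg is no better than minibatch SGD in the worst case (Patel et al., 2024). General guarantees that favor local training require the clients' gradients or Hessians to be close (Woodworth et al., 2020; Patel et al., 2026). Yet FedAvg works well with very different clients (Wang et al., 2022), and Patel et al. (2024) ask for a model of heterogeneity that explains this.

Our starting point is that the analysis of Chakraborty and Bartlett contains two intrinsic dimensions: that of the population and that of a single client. We show that their difference controls both the statistical cost and the communication cost.

**Contributions.**

- We bound the risk of FedAvg as a joint function of rounds, local training time, clients and samples (Theorem 1). No symmetry or closeness of the client distributions is assumed.
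- We show that the optimization term in this bound is sharp, and that the crossing condition cannot be dropped (Theorem 2).
- We determine the minimax risk for nonparticipating clients and the order of the number of rounds that FedAvg needs to attain it (Theorem 3).

**Organization.** Sections 2 and 3 give the background and the model. Section 4 illustrates the mechanism. Section 5 states the results, Section 6 proves them from supporting lemmata, and Section 7 discusses their scope. The lemmata are proved in the Appendix.

## 2 Background

### 2.1 Notations and Definitions

We write $A\lesssim B$ if $A\le C'B$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the client population, the network depth and the Hölder class. They never depend on sample sizes or tuning parameters. For self-adjoint operators, $\preceq$ is the order of quadratic forms. A closed manifold is smooth, compact and without boundary. The $\beta$-Hölder ball of radius $C$ on a closed manifold, defined through a fixed finite atlas, is $\mathscr H^\beta(C)$.

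**Definition (Neural tangent kernel; Jacot et al., 2018).** Let

$$\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$

For unit vectors $x,y$, put $u_0=v_0=\langle x,y\rangle$ and

$$u_j=\kappa_1(u_{j-1}),\qquad v_j=v_{j-1}\kappa_0(u_{j-1})+u_j .$$

The normalized tangent kernel of a ReLU network with $h\ge2$ hidden layers is $K(x,y)=v_h/(h+1)$. It satisfies $K(x,x)=1$. We write $K_x=K(x,\cdot)$.

### 2.2 Intrinsic Dimension

Chakraborty and Bartlett (2024) use the entropic dimension $\bar d_{2\beta}(\lambda)$ of the population and the essential supremum $\tilde d_{2\beta}$ of the clients' entropic dimensions. A measure with a continuous positive density on a closed manifold has entropic dimension equal to the dimension of the manifold. In our model, therefore, $\bar d_{2\beta}(\lambda)=d$ and $\tilde d_{2\beta}=k$. We call $d-k$ the *client codimension*.

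## 3 Problem Setup

We use the two-stage model

$$\theta_i\overset{\text{i.i.d.}}{\sim}\pi,\qquad x_{ij}\mid\theta_i\overset{\text{i.i.d.}}{\sim}\lambda_{\theta_i},\qquad y_{ij}=f_0(x_{ij})+\epsilon_{ij},$$

for $i\le m$ and $j\le n$. The errors are i.i.d., centered, independent of everything else, and have variance $\sigma^2$. The population law is $\lambda=\int\lambda_\theta\,d\pi(\theta)$. It lives on a closed $d$-dimensional submanifold $\mathcal M$ of a unit sphere of arbitrary dimension. We assume that $\mathcal M$ contains no antipodal pair, as is the case for normalized nonnegative inputs.

**FedAvg.** Let $T$ be even, and split $m=bT$ clients into $T$ cohorts of size $b$. Start from $g_0=0$. In round $t$, each client $i$ of cohort $t$ makes one pass over its data with step size $\eta\in(0,1]$, and the server averages:

$$h_{i,0}=g_{t-1},\qquad h_{i,j}=h_{i,j-1}-\eta\big(h_{i,j-1}(x_{ij})-y_{ij}\big)K_{x_{ij}},\qquad g_t=\frac1b\sum_i h_{i,n}. \tag{2}$$

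The output is $\hat f=\frac2T\sum_{t=T/2+1}^{T}g_t$. Recursion (2) is FedAvg on the infinite-width linearization of the network, and all our results concern it. We call $\tau=\eta n$ the *local training time*.

*Minibatch SGD* uses the same cohorts and the same output average. It evaluates all $bn$ gradients at $g_{t-1}$ and takes one step along their mean.

The worst-case excess risk for a nonparticipating client is

$$\mathcal R(\hat f)=\sup_{f_0\in\mathscr H^\beta(C)}\mathbb E\|\hat f-f_0\|^2_{\mathbb L_2(\lambda)} .$$

## 4 A Proof of Concept

The following calculation explains the exponents. It is not used in the proofs.

Consider the flat $d$-torus and a kernel with Fourier coefficients $\mu(\xi)=(1+|\xi|^2)^{-(d+1)/2}$. A client varies the coordinates in a set $I$ of size $k$ and fixes the others at uniformly random values. Given unlimited noiseless data and training, it subtracts the minimum-norm interpolant of the current error. Averaged over the fixed coordinates, this interpolation is the Fourier multiplier

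$$\frac{\mu(\xi)}{\sum_{\zeta:\ \zeta_I=\xi_I}\mu(\zeta)}\asymp\frac{(1+|\xi_I|)^{k+1}}{(1+|\xi|)^{d+1}} .$$

If every coordinate belongs to $I$ with positive probability, the average multiplier has order $(1+|\xi|)^{-(d-k)}$. Frequency $L$ is then learned in $L^{d-k}$ rounds. If all clients use the same $I$, frequencies with $\xi_I=0$ take $L^{d+1}$ rounds, as they do without local training.

## 5 Main Results and Inference

**Assumption 1.** $f_0\in\mathscr H^\beta(C)$.

**Assumption 2 (Low-dimensional clients).** Let $1\le k<d$, and let $\nu$ be a smooth positive probability measure on a closed $k$-manifold $\Sigma$. Each $\lambda_\theta$ is the image of $\nu$ under a smooth embedding $\Phi_\theta:\Sigma\to\mathcal M$. The parameter space $\Theta$ is compact metric, and $\theta\mapsto\Phi_\theta$ is continuous in the $C^\infty$ topology. The law $\lambda$ has a continuous positive density $p$ with respect to normalized volume.

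Write $\Sigma_\theta=\Phi_\theta(\Sigma)$, and let $\varrho_\theta$ be the density of $\lambda_\theta$ with respect to $k$-dimensional volume.

**Assumption 3 (Crossing).** For $\theta\sim\pi$ and $x\sim\lambda_\theta$, the conditional law of $(T_x\Sigma_\theta,\varrho_\theta(x))$ given $x$ has a version that is weakly continuous in $x$. Under this law, for every $x$, no nonzero vector of $T_x\mathcal M$ is almost surely orthogonal to $T_x\Sigma_\theta$.

In words, the clients through a point jointly vary in every direction. The first population of Section 4 satisfies both assumptions on any embedded torus. On an arbitrary $\mathcal M$, so do small geodesic $k$-spheres with uniformly random center and orientation. The iteration (2) uses no knowledge of these manifolds.

Define

$$\tau_T=T^{\frac{k+1}{d-k}},\qquad L=\big(T\min\{\tau,\tau_T\}\big)^{\frac1{d+1}}=\min\Big\{(T\tau)^{\frac1{d+1}},\,T^{\frac1{d-k}}\Big\}.$$

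**Theorem 1 (Error rate of FedAvg).** *Suppose Assumptions 1–3 hold and $0<\beta<(d+1)/2$. There are constants $\eta_0\in(0,1]$ and $b_0\in\mathbb N$ such that, whenever $\eta\le\eta_0$, $b\ge b_0$ and $T\tau\ge1$,*

$$\mathcal R(\hat f)\lesssim L^{-2\beta}+\max\Big\{1,\frac{\tau}{\tau_T}\Big\}\frac{\sigma^2L^d}{mn}.$$

*If $k=d-1$, the second term carries an additional factor $\log(eL)$.*

For $\tau\le\tau_T$, this is the classical bound for centralized training of duration $T\tau$ on $mn$ i.i.d. samples. The next theorem shows that training beyond $\tau_T$ does not help.

**Theorem 2 (Limits of local training).** *Suppose Assumptions 1 and 2 hold. For all $\beta>0$, $\sigma\ge0$, $\eta\le1$ and $b,n\ge1$:*

*(a) FedAvg satisfies $\mathcal R(\hat f)\gtrsim\max\{L,1\}^{-2\beta}$.*

*(b) If some nonconstant smooth function on connected $\mathcal M$ is constant on almost every $\Sigma_\theta$, then FedAvg satisfies $\mathcal R(\hat f)\gtrsim T^{-2\beta/(d+1)}$ for every $\tau$.*

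*(c) Minibatch SGD, with any constant step size for which its mean iteration is stable, satisfies $\mathcal R(\hat f)\gtrsim T^{-2\beta/(d+1)}$.*

**Theorem 3 (Minimax rate and its communication cost).** *Suppose Assumptions 1–3 hold, $1/2\le\beta<(d+1)/2$, $k\le d-2$, and the errors are Gaussian with fixed $\sigma>0$. Put*

$$L_\star=\min\big\{m^{\frac1{d-k}},(mn)^{\frac1{2\beta+d}}\big\},\qquad T_\star=\max\big\{L_\star^{d-k},\,L_\star^{d+1}/n\big\}.$$

*For all sufficiently large $m$ and all $n\ge1$,*

$$\inf_{\tilde f}\mathcal R(\tilde f)\asymp m^{-\frac{2\beta}{d-k}}+(mn)^{-\frac{2\beta}{2\beta+d}},$$

*where the infimum is over all estimators with access to the pooled data and to $\pi$. FedAvg attains this rate with $T\asymp T_\star$ rounds, and every tuning of FedAvg that attains it has $T\gtrsim T_\star$. For $k=d-1$, the same holds with an additional factor $\log(eL_\star)$ in the upper bound on the risk.*

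**Comparison with Prior Art.** In our model $\mathrm{KL}(\lambda_\theta,\lambda)=\infty$, so $\Delta=1$ and (1) gives $m^{-2\beta/(2\beta+d)}$ however large $n$ is. Theorem 3 replaces this by the optimal rate and attains it with a federated algorithm. On the other hand, (1) does not require manifolds. Rates that add an interpolation term to a noise term also occur for functional data (Cai and Yuan, 2011).

The closest algorithmic work is that of Su et al. (2021), who analyze kernel FedAvg for a fixed set of clients. Their spectral comparison gives a linear speedup while $\tau$ stays bounded. Theorem 1 extends the linear speedup to $\tau=T^{(k+1)/(d-k)}$ and to unseen clients.

It is known that local updates on quadratics act through a better-conditioned surrogate (Charles and Konečný, 2021; Novoselov et al., 2026). Averaging local solutions is also the basis of subspace correction methods (Xu, 1992). Our contribution is to identify the surrogate's order from the geometry of the clients, and to control its fluctuations sharply enough to reach the minimax rate.

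**Implications of the Main Results.**

*Rounds.* With enough clients and samples, FedAvg reaches risk $\varepsilon$ in $\Theta(\varepsilon^{-(d-k)/2\beta})$ rounds. For fixed codimension, this exponent does not grow with $d$. Minibatch SGD needs $\Omega(\varepsilon^{-(d+1)/2\beta})$ rounds.

*Clients.* Each client participates once, so $T\le m$. Minibatch SGD therefore has risk at least of order $m^{-2\beta/(d+1)}$ for every $n$. For large $n$, FedAvg achieves $m^{-2\beta/(d-k)}$.

*Worst-case bounds.* For a noiseless target in the unit ball of the kernel's Hilbert space, Lemma 8 gives error $O\big((T\tau)^{-1}+T^{-(d+1)/(d-k)}\big)$. Without geometric assumptions, the error of FedAvg can be of order $1/T$ for every $\tau$ (Patel et al., 2024).

*Measuring heterogeneity.* The two populations of Section 4 have the same $\lambda$, $d$, $k$ and $\Delta$. Their exponents for the number of rounds nevertheless differ, so these quantities alone cannot determine the benefit of local training.

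## 6 Proof of the Main Results

Set

$$s=\frac{d+1}2,\qquad \alpha=\frac{k+1}2,\qquad c=d-k=2(s-\alpha),\qquad \gamma=\frac{2\alpha}{c},$$

so that $\tau_T=T^\gamma$.

Let $K$ also denote the kernel's integral operator for normalized volume on $\mathcal M$. Put $\Lambda=K^{-1/(2s)}$ and $\|u\|_r=\|\Lambda^ru\|_{\mathbb L_2}$, with corresponding spaces $H^r$. Then $H^s$ is the reproducing kernel Hilbert space (RKHS), $\langle Ku,v\rangle_s=\langle u,v\rangle_0$, and $\|\cdot\|_0\asymp\|\cdot\|_{\mathbb L_2(\lambda)}$.

Similarly, let $K_\theta$ be the integral operator on $\mathbb L_2(\lambda_\theta)$, whose norm we write as $\|\cdot\|_\theta$. Put $\Lambda_\theta=K_\theta^{-1/(2\alpha)}$. Since $|K(x,y)|\le1$, both $\Lambda$ and $\Lambda_\theta$ are at least the identity.

Let $\mathcal Z$ be the $\mathbb L_2$ space of the joint law of $(\theta,x)$. The operators $\mathbf K$ and $\boldsymbol\Lambda$ act on $\mathcal Z$ as $K_\theta$ and $\Lambda_\theta$ for each $\theta$. Define $V:H^0\to\mathcal Z$ by $Vu(\theta,x)=u(x)$. Its adjoint is $V^*w(x)=p(x)\,\mathbb E[w\mid x]$.

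**Lemma 4.** *Under Assumption 2, $H^r$ is the Sobolev space of order $r$, and the $i$-th eigenvalue of $\Lambda$ has order $i^{1/d}$. Moreover, uniformly in $\theta$,*

$$\|\boldsymbol\Lambda^rVu\|_{\mathcal Z}\lesssim\|u\|_r\qquad(r\ge0), \tag{3}$$

$$\|K_\theta^{-1}u\|_\theta\lesssim\|u\|_{2\alpha+c/2},\qquad \sup_{x\in\Sigma_\theta}\|\Lambda_\theta^{\alpha+1/4}K_x\|_\theta\lesssim1. \tag{4}$$

Restriction to one client loses $c/2$ derivatives, but (3) shows that none are lost on average.

### 6.1 The Mean Update

Suppose a client with noiseless labels starts from a model with error $e$. Let $U$ be the total change that it makes. After $j$ steps, its mean error on $\Sigma_\theta$ is $(I-\eta K_\theta)^je$. Summing the mean steps and averaging over $\theta$ gives

$$\mathbb EU=-Me,\qquad M=KB_\tau,\qquad B_\tau=V^*q(\mathbf K)V,\qquad q(t)=\eta\sum_{j<n}(1-\eta t)^j .$$

The operator $M$ is bounded from $H^0$ to $H^s$ and is self-adjoint on $H^s$. On $(0,1]$ we have $0\le q(t)\le\min\{\tau,1/t\}$. Restriction does not increase the RKHS norm, so $0\preceq M\preceq I$. By (3),

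$$Q(v):=\langle v,Mv\rangle_s=\langle v,B_\tau v\rangle_0\lesssim\min\{\tau\|v\|_0^2,\ \|v\|_\alpha^2\}. \tag{5}$$

The key step concerns the limit of $B_\tau$ under unlimited local training. It is the only step that uses crossing directly.

**Lemma 5 (Ellipticity).** *Under Assumptions 2 and 3, $B=V^*\mathbf K^{-1}V$ is an isomorphism from $H^r$ to $H^{r-2\alpha}$ for every $r\in[0,2\alpha]$. In addition, $\langle v,Bv\rangle_0\asymp\|v\|_\alpha^2$.*

Thus $KB$ smooths by exactly $c$ derivatives, whereas a gradient step smooths by $d+1$. For finite $\tau$, we construct an energy whose dissipation is equivalent to the excess risk. Let $\delta=\tau^{-1/\gamma}$ and $N=M+\delta I$, and define

$$\mathcal E(v)=\langle v,N^\gamma v\rangle_s,\qquad \langle u,v\rangle_*=\langle u,N^\gamma Mv\rangle_s .$$

**Lemma 6.** *Under Assumptions 2 and 3, uniformly in $\eta$, $n$ and $v\in H^s$,*

$$\mathcal E(v)\asymp\|v\|_{c/2}^2+\tau^{-1}\|v\|_s^2,\qquad \|v\|_*\asymp\|v\|_0 .$$

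Hence $\langle\cdot,\cdot\rangle_*$ extends to $H^0$. By continuity, its defining formula remains valid for $u\in H^s$ and $v\in H^0$.

### 6.2 Optimization Error and Label Noise

The next three lemmata hold under the conditions of Theorem 1.

**Lemma 7 (One client).** *For continuous $e$, the noiseless update satisfies $\mathbb E\,\mathcal E(U)\lesssim\|e\|_0^2$.*

**Lemma 8 (Noiseless error).** *Let $\sigma=0$. For every continuous target $f_0$,*

$$\mathbb E\|\hat f-f_0\|_0^2\lesssim\min\{\|f_0\|_0^2,\ L^{-2s}\|f_0\|_s^2\}.$$

**Lemma 9 (Label noise).** *If $f_0=0$, then $\mathbb E\|\hat f\|_0^2$ is at most a constant times the second term in Theorem 1.*

### 6.3 Proof of Theorem 1

For a fixed design, $\hat f$ is linear in the labels. In each chart, the Littlewood–Paley block of $f_0$ at frequency $2^j$ has supremum norm $O(2^{-j\beta})$. Since $\beta<s$, truncation at frequency $L\ge1$ gives

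$$f_0=u+\rho,\qquad \|u\|_s\lesssim L^{s-\beta},\qquad \|\rho\|_0\lesssim L^{-\beta},$$

with $u$ and $\rho$ continuous. Split the labels into $u$, $\rho$ and the noise. By Lemma 8, each of the first two parts contributes $O(L^{-2\beta})$ to the risk. Lemma 9 bounds the third. ∎

### 6.4 Proof of Theorem 2

We have $f_0-\mathbb E\hat f=\phi(M)f_0$, where

$$\phi(t)=\frac2T\sum_{j=T/2+1}^T(1-t)^j\ge1-Tt\qquad(0\le t\le2).$$

Fix a smooth $\varphi$ with $\nabla\varphi\not\equiv0$, and let $R\ge1$. Let $u$ be whichever of $\cos(R\varphi)$ and $\sin(R\varphi)$ has the larger gradient in $\mathbb L_2$. Then $\|u\|_r\lesssim R^r$ for $r\ge0$, and $\|u\|_1\gtrsim R$. The inequality $\|u\|_1\le\|u\|_0^{1-1/s}\|u\|_s^{1/s}$ gives $\|u\|_s\asymp R^s$.

Suppose that $TQ(u)\le\|u\|_s^2/2$. Then

$$R^{2s}\lesssim\langle\phi(M)u,u\rangle_s\le\|\phi(M)u\|_0\|u\|_{2s}\lesssim R^{2s}\|\phi(M)u\|_0 .$$

A small constant multiple of $R^{-\beta}u$ belongs to $\mathscr H^\beta(C)$. By Jensen's inequality, $\mathcal R(\hat f)\gtrsim R^{-2\beta}$. It remains to choose $R$ so that the supposition holds.

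(a) By (5), $TQ(u)\lesssim T\min\{\tau,R^{2\alpha}\}$. A large constant multiple of $\max\{L,1\}$ suffices.

(b) Take $\varphi$ constant on the clients. Then $Q(u)\le\mathbb E\|\Lambda_\theta^\alpha u\|_\theta^2\le\mathbb E\|\Lambda_\theta^\alpha1\|_\theta^2\lesssim1$. A large constant multiple of $T^{1/(2s)}$ suffices.

(c) The mean iteration has the same form, with $M=\eta'KV^*V$ for step size $\eta'$. Stability means $M\preceq2I$, which forces $\eta'\lesssim1$. Again $Q(u)\lesssim1$, and we conclude as in (b). ∎

### 6.5 Proof of Theorem 3

*Upper bound.* Since $\beta\ge1/2$, we have $L_\star^{d+1}\le mn$, and hence $T_\star\le m$. Let $T$ be the largest even integer not exceeding $T_\star/b_0$. Take $b=\lfloor m/T\rfloor\ge b_0$ and $\eta=\min\{\eta_0,\tau_T/n\}$. This uses at least $m/2$ clients and gives $\tau\le\tau_T$. Furthermore,

$$L^{d+1}\asymp\min\{T_\star n,\ T_\star^{(d+1)/c}\}=L_\star^{d+1}.$$

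Theorem 1 bounds the risk by a constant times $L_\star^{-2\beta}+L_\star^d/(mn)\le2L_\star^{-2\beta}$, with the extra logarithm if $k=d-1$.

*Rounds.* By Theorem 2(a), a risk of order $L_\star^{-2\beta}$ forces $L\gtrsim L_\star$. Since $\tau\le n$, this implies $T\gtrsim T_\star$.

*Minimax lower bound.* Take order $h^{-d}$ disjoint balls of radius $h$. Place on each a smooth bump of height of order $h^\beta$, so that all signed sums lie in $\mathscr H^\beta(C)$. Consider two such sums that differ on one ball.

If $\Sigma_\theta$ meets that ball, then $\lambda_\theta$ gives mass at least of order $h^k$ to the doubled ball, because the $\Phi_\theta$ are uniformly Lipschitz. The doubled ball has $\lambda$-mass $O(h^d)$. By Markov's inequality, a client meets the ball with probability $O(h^{d-k})$. The total variation distance between the two data laws is therefore $O(mh^{d-k})$. Their KL-divergence is $O(mnh^{2\beta+d})$.

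If $h$ is a small constant multiple of $1/L_\star$, one of these two bounds makes the total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least of order $h^{-d}h^{2\beta+d}\asymp L_\star^{-2\beta}$. ∎

## 7 Discussions and Conclusion

Heterogeneity can be infinite in the KL sense without preventing FedAvg from being statistically optimal. When the clients cross, local training cancels $k+1$ of the $d+1$ orders of smoothing in the network's kernel. The remaining order, $d-k$, sets the number of rounds.

The results concern the infinite-width limit, smooth closed manifolds and a common regression function. The tuning in Theorem 3 uses $\beta$, $d$ and $k$. The lower bounds on rounds apply to FedAvg and minibatch SGD, not to all communication protocols. We leave open smoother targets, fractal clients, server momentum, and populations whose tangent spaces span only after taking Lie brackets.

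## Appendix A: Proofs from Section 6

### A.1 Proof of Lemma 4

On the full sphere, the Sobolev description of this kernel is due to Bietti and Bach (2021) and Chen and Xu (2021). We also need principal symbols on submanifolds.

*Injectivity.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative. Those of $\kappa_1$ are positive in degree one and in every even degree. Hence all coefficients of $\kappa_1^2$, and then of $u_2$, $u_h$ and $v_h$, are positive. If a finite signed measure $\omega$ satisfies $\iint K\,d\omega\,d\omega=0$, all its moments vanish, so $\omega=0$. Thus $K$ and $K_\theta$ are positive and injective.

*Singularity.* Write $1-\kappa_1(\cos\vartheta)=\vartheta^2w(\vartheta)/2$, where $w$ is smooth and positive on $[0,\pi]$ and $w(0)=1$. Then

$$\arccos\kappa_1(\cos\vartheta)=2\arcsin\big(\vartheta\sqrt{w(\vartheta)}/2\big)$$

is smooth, with slope one at zero. By induction, so is $\vartheta_j=\arccos u_j$ as a function of the angle $\vartheta$ between the inputs. The recursion $v_j=v_{j-1}(1-\vartheta_{j-1}/\pi)+\cos\vartheta_j$ shows that $K$ is a smooth function of $\vartheta$ with negative slope at zero.

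There are no antipodal pairs, so $K$ is smooth off the diagonal. In a chart of any submanifold, $\vartheta(x,x+z)^2$ is smooth and equals $|z|_x^2+O(|z|^3)$, where $|\cdot|_x$ is the induced metric. Thus $K(x,x+z)$ has an expansion in terms homogeneous in $z$. Its first nonconstant term is a negative multiple of $|z|_x$.

Away from zero, the Fourier transform of $-|z|$ in $\mathbb R^j$ is a positive multiple of $|\xi|^{-j-1}$. By Fact 1 in Appendix B, $K$ and $K_\theta$ are classical elliptic pseudodifferential operators with principal symbols

$$(a|\xi|)^{-2s}\quad\text{and}\quad(a_\theta(x)|\zeta|)^{-2\alpha}. \tag{6}$$

Here $a>0$ is constant, and $a_\theta$ is a fixed positive multiple of $\varrho_\theta^{-1/(2\alpha)}$.

*Estimates.* These operators are self-adjoint and injective, so they are isomorphisms between the corresponding Sobolev spaces. Pulled back to $\Sigma$, the operators $K_\theta$ depend continuously on $\theta$ in the symbol topology. Compactness makes the bounds on them and their inverses uniform.

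Taking integer powers and interpolating identifies $\|\Lambda^ru\|_0$ and $\|\Lambda_\theta^ru\|_\theta$ with Sobolev norms. Weyl's law gives the eigenvalues of $\Lambda$.

For integer $r$, the chain rule gives

$$\|\Lambda_\theta^ru\|_\theta^2\lesssim\sum_{i\le r}\int|\nabla^iu|^2\,d\lambda_\theta .$$

Integrating over $\theta$ and interpolating proves (3). The first bound in (4) is the trace theorem in codimension $c$. The second follows from

$$\langle\Lambda_\theta^{\alpha+1/4}K_x,w\rangle_\theta=(\Lambda_\theta^{1/4-\alpha}w)(x)$$

and the Sobolev embedding, since $\alpha-1/4>k/2$. ∎

### A.2 Proof of Lemma 5

The operator $B$ resembles the normal operator of a generalized Radon transform, whose ellipticity is classical for smooth families satisfying the Bolker condition (Guillemin, 1985). Our family need not be smooth in $\theta$. We therefore compute certain even powers, which are local to leading order, and continue analytically in the exponent.

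Complexify all spaces, and let $[\,\cdot\,]$ denote an operator's class modulo compact operators. Define

$$F(z)=\boldsymbol\Lambda^zV\Lambda^{-z}:H^0\to\mathcal Z,\qquad \operatorname{Re}z>0.$$

Imaginary powers are unitary, so $\|F(z)\|$ and $\|[F(z)]\|$ depend only on $\operatorname{Re}z$. By (3), $F$ is bounded on vertical strips. It is holomorphic on each eigenfunction of $\Lambda$, and hence holomorphic as an operator-valued function.

Let $P$ be the orthogonal projection onto $T_x\Sigma_\theta$. For a unit vector $\xi\in T_x\mathcal M$, put

$$\omega=\frac{a_\theta(x)|P\xi|}{a},\qquad \varsigma_z(x,\xi)=p(x)\,\mathbb E[\omega^z\mid x].$$

We have $0\le\omega\le A$ for a constant $A$. By Assumption 3, $\varsigma_z$ is continuous on the unit sphere bundle. It is holomorphic in $z$ for $\operatorname{Re}z>0$, and $\|\varsigma_z\|_\infty\le\|p\|_\infty A^{\operatorname{Re}z}$.

*Step 1: even powers.* Let $j$ be a positive multiple of $j_0=2(k+1)(d+1)$. Then $\Lambda^j$ and $\Lambda_\theta^j$ are integer powers of $K^{-1}$ and $K_\theta^{-1}$. By (6), $\Lambda_\theta^j$ differs from $a_\theta^j(-\Delta_{\Sigma_\theta})^{j/2}$ by an operator of order $j-1$, uniformly in $\theta$. Consequently,

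$$\boldsymbol\Lambda^jVu=\langle w_j,\nabla^ju(x)\rangle+R_ju,\qquad w_j=(-1)^{j/2}a_\theta^jP^{\otimes j/2},$$

where $R_j:H^{j-1}\to\mathcal Z$ is bounded by (3) and the chain rule. The operator $R_j\Lambda^{-j}$ is compact.

Let $D_j=\nabla^j\Lambda^{-j}$. In ambient coordinates, its components are classical operators of order zero, with principal symbol $(i\xi)^{\otimes j}/(a|\xi|)^j$. Modulo compact operators,

$$V^*F(j)\equiv\big\langle p\,\mathbb E[w_j\mid x],\,D_j\big\rangle,\qquad F(j)^*F(j)\equiv D_j^*\,p\,\mathbb E[w_j\otimes w_j\mid x]\,D_j .$$

The coefficients are continuous by Assumption 3. With the symbol map $\operatorname{Op}$ of Fact 2, we obtain

$$[V^*F(j)]=\operatorname{Op}(\varsigma_j),\qquad \|[F(j)]\|^2=\|\varsigma_{2j}\|_\infty\le\|p\|_\infty A^{2j}.$$

*Step 2: all powers.* Apply the three-lines theorem between consecutive multiples of $j_0$. It gives $\|A^{-z}[F(z)]\|\le\|p\|_\infty^{1/2}$ for $\operatorname{Re}z\ge j_0$. Hence

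$$G(z)=A^{-z}\big([V^*F(z)]-\operatorname{Op}(\varsigma_z)\big)$$

is bounded and holomorphic on $\operatorname{Re}z>j_0$, and it vanishes at $2j_0,3j_0,\dots$. By Fact 3, it vanishes identically there. By analytic continuation, it vanishes on $\operatorname{Re}z>0$.

*Step 3: invertibility.* At $z=2\alpha$, we get $[B\Lambda^{-2\alpha}]=\operatorname{Op}(\varsigma_{2\alpha})$. Crossing says that $\varsigma_{2\alpha}>0$ everywhere. This class is therefore positive and invertible, so $B\Lambda^{-2\alpha}$ is Fredholm of index zero. It is injective, because

$$\langle u,Bu\rangle_0=\|\boldsymbol\Lambda^\alpha Vu\|_{\mathcal Z}^2\ge\|Vu\|_{\mathcal Z}^2\gtrsim\|u\|_0^2\qquad(u\in H^{2\alpha}).$$

Thus $B:H^{2\alpha}\to H^0$ is an isomorphism. By symmetry, so is its extension $H^0\to H^{-2\alpha}$. Interpolating $B$ and $B^{-1}$ gives all intermediate $r$. Finally, $\Lambda^{-\alpha}B\Lambda^{-\alpha}$ is nonnegative and invertible, which gives the last claim. ∎

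### A.3 Proof of Lemma 6

Let $J=\tau^{1/(2\alpha)}$, so that $\delta=J^{-c}$. Let $\chi(t)=(1-\eta t)^n$. Then

$$\frac1t-q(t)=\frac{\chi(t)}t,\qquad \chi(t)\le e^{-\tau t},\qquad \chi(t)^2\le\frac{q(t)}\tau .$$

*Step 1: comparison with $B$.* Let $0\le r\le2\alpha$. Pair $B_\tau v$ and $(B-B_\tau)v$ with a test function in $H^{2\alpha-r}$, and apply (3). Together with Lemma 5, this gives

$$\|Mv\|_{r+c}\lesssim\|v\|_r\lesssim\|Mv\|_{r+c}+\|\boldsymbol\Lambda^r\chi(\mathbf K)Vv\|_{\mathcal Z}. \tag{7}$$

If also $r\le s$, then $\ell^r\exp\{-\frac12(J/\ell)^{2\alpha}\}\lesssim J^{r-s}\ell^s$ for all $\ell>0$. By (3),

$$\|\boldsymbol\Lambda^r\chi(\mathbf K)^{1/2}Vv\|_{\mathcal Z}\lesssim J^{r-s}\|v\|_s. \tag{8}$$

Taking $r=\alpha$ shows that $0\le\langle v,Bv\rangle_0-Q(v)\lesssim\delta\|v\|_s^2$. Hence $N$ and $N_0:=\Lambda^{-c}+\delta I$ have equivalent quadratic forms on $H^s$.

*Step 2: higher powers.* We claim that

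$$\|N^av\|_s\asymp\|N_0^av\|_s\qquad\text{for }|a|\le\tfrac12\max\{1,\gamma\}. \tag{9}$$

Negative powers follow from positive ones by duality. If $\gamma\le1$, the claim follows from Step 1 and Fact 4.

Suppose $\gamma>1$, so that $s/c=(\gamma+1)/2>1$. For $1\le a\le s/c$, put $r=s-ac$. We first show that

$$\|N_0^{a-1}Nv\|_s\asymp\|N_0^av\|_s\asymp\|v\|_r+\delta^a\|v\|_s. \tag{10}$$

The second equivalence is spectral calculus. By (7),

$$\|N_0^{a-1}Mv\|_s\lesssim\|Mv\|_{r+c}+\delta^{a-1}\|Mv\|_s\lesssim\|v\|_r+\delta^{a-1}\|v\|_{s-c}\lesssim\|N_0^av\|_s .$$

Also $\delta\|N_0^{a-1}v\|_s\le\|N_0^av\|_s$. This proves the upper bound in (10).

For the lower bound, note first that $\delta^a\|v\|_s\le\|N_0^{a-1}Nv\|_s$. By (7) and (8),

$$\|v\|_r\lesssim\|Nv\|_{r+c}+\delta\|v\|_{r+c}+\delta^a\|v\|_s .$$

The first term is at most $\|N_0^{a-1}Nv\|_s$. Since $a\ge1$, the second is at most $\epsilon\|v\|_r+C_\epsilon\delta^a\|v\|_s$ for any $\epsilon>0$. Absorbing $\epsilon\|v\|_r$ proves (10).

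The case $a=1$ of (10) and Fact 4 give $\|N^av\|_s\asymp\|N_0^av\|_s$ for $0\le a\le1$. Writing $N^av=N^{a-1}(Nv)$ and using (10) inductively extends this to $a\le s/c$. This proves (9).

Taking $a=\gamma/2$ gives the claim about $\mathcal E$, because $s-c\gamma/2=c/2$ and $\delta^\gamma=1/\tau$.

*Step 3: the dissipation.* For $t\ge0$,

$$(t+\delta)^\gamma t\asymp(t+\delta)^{\gamma-1}t^2+t/\tau .$$

By (9),

$$\|v\|_*^2\asymp\|N_0^{(\gamma-1)/2}Mv\|_s^2+Q(v)/\tau .$$

On an eigenspace of $\Lambda$ with eigenvalue $\ell$, the first norm weights $Mv$ by a quantity of order $\ell^c\max\{1,\ell/J\}^{s-c}$. For $\ell\le J$, this equals $\ell^c$. For $\ell>J$, both it and $\ell^c$ are at most $\ell^c(\ell/J)^{2\alpha}=\ell^{2s}/\tau$. Moreover,

$$\tau^{-2}\|Mv\|_{2s}^2=\tau^{-2}\|B_\tau v\|_0^2\lesssim Q(v)/\tau,$$

since $B_\tau$ is nonnegative with norm $O(\tau)$. It follows that

$$\|v\|_*^2\asymp\|Mv\|_c^2+Q(v)/\tau .$$

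By (5) and (7), the right side is $O(\|v\|_0^2)$. The reverse bound is (7) with $r=0$, combined with $\chi^2\le q/\tau$. ∎

### A.4 Proof of Lemma 7

Condition on $\theta$. Let $U_j$ be the change after $j$ steps and let $r_j=e+U_j$. Then $U_j=U_{j-1}-\eta r_{j-1}(x_j)K_{x_j}$.

*RKHS norm.* Since $\|K_x\|_s=1$ and $\eta\le1$,

$$\|U_j\|_s^2-\|U_{j-1}\|_s^2\le\eta\big(r_{j-1}^2-2U_{j-1}r_{j-1}\big)(x_j)=\eta\big(e^2-U_{j-1}^2\big)(x_j).$$

Hence $\mathbb E\|U\|_s^2\le\tau\|e\|_\theta^2$.

*Norm on the client.* On $\Sigma_\theta$, we have $r_j=(I-\eta K_\theta)r_{j-1}+\eta z_j$, where $z_j=K_\theta r_{j-1}-r_{j-1}(x_j)K_{x_j}$ is a martingale difference. By (4),

$$\sup_{x\in\Sigma_\theta}\|(I-\eta K_\theta)^iK_x\|_\theta^2\lesssim\sup_{0\le t\le1}t^{1+\frac1{4\alpha}}(1-\eta t)^{2i}\lesssim\min\big\{1,(\eta i)^{-1-\frac1{4\alpha}}\big\}.$$

The sum of these bounds over $i\ge0$ is $O(1/\eta)$. Orthogonality of martingale differences therefore gives

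$$\mathbb E\|r_j\|_\theta^2\le\|e\|_\theta^2+C'\eta\max_{i<j}\mathbb E\|r_i\|_\theta^2 .$$

Choose $\eta_0\le1/(2C')$. By induction, $\mathbb E\|r_j\|_\theta^2\le2\|e\|_\theta^2$, and so $\mathbb E\|U\|_\theta^2\lesssim\|e\|_\theta^2$.

*Extension off the client.* For smooth $\varphi$, let $w=K_\theta^{-1}\big((K\varphi)|_{\Sigma_\theta}\big)$. The function $\int w(x)K_x\,d\lambda_\theta(x)$ agrees with $K\varphi$ on $\Sigma_\theta$. Since $U$ is a linear combination of functions $K_x$ with $x\in\Sigma_\theta$,

$$\langle U,\varphi\rangle_0=\langle U,K\varphi\rangle_s=\langle U,w\rangle_\theta .$$

By (4), $\|w\|_\theta\lesssim\|K\varphi\|_{2\alpha+c/2}=\|\varphi\|_{-c/2}$. Thus $\|U\|_{c/2}\lesssim\|U\|_\theta$.

Combining these three bounds with Lemma 6 and averaging over $\theta$ proves the lemma. ∎

### A.5 Proof of Lemma 8

Continue (2) beyond round $T$ with further independent clients, and put $e_t=g_t-f_0$.

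Let $\bar U$ be the average of $b$ independent updates from error $e$. We have $\mathcal E(Me)\le\|e\|_*^2$. By Lemmata 6 and 7, we can choose $b_0$ so that $\mathbb E\,\mathcal E(U)/b\le\|e\|_*^2/2$. For every $v\in H^s$,

$$\mathbb E\,\mathcal E(v+\bar U)\le\mathcal E(v-Me)+\tfrac1b\mathbb E\,\mathcal E(U)\le\mathcal E(v)-2\langle v,e\rangle_*+\tfrac32\|e\|_*^2. \tag{11}$$

*First bound.* Take $v=g_t=e_t+f_0$ and $e=e_t$ in (11). Young's inequality gives

$$\mathbb E\,\mathcal E(g_{t+1})\le\mathbb E\,\mathcal E(g_t)-\tfrac14\mathbb E\|e_t\|_*^2+4\|f_0\|_*^2 .$$

Since $g_0=0$, summation yields $\sum_{t\le T}\mathbb E\|e_t\|_*^2\le16(T+1)\|f_0\|_*^2$. Convexity and Lemma 6 give the claim.

*Second bound.* We use an interpolation argument in the style of Berthier et al. (2020). Assume $\|f_0\|_s=1$. Each local step is a contraction of the error in $H^s$, so $\|e_t\|_s\le1$.

Put $a_t=\mathbb E\,\mathcal E(e_t)$. Taking $v=e=e_t$ in (11) gives

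$$a_{t+1}\le a_t-\tfrac12\mathbb E\|e_t\|_*^2. \tag{12}$$

By Hölder's inequality for the spectral measure of $N$,

$$\mathbb E\|e_t\|_*^2=\mathbb E\langle e_t,N^{\gamma+1}e_t\rangle_s-\delta a_t\ge a_t^{1+1/\gamma}-\delta a_t .$$

As long as $a_t>(2\delta)^\gamma$, we thus have $a_{t+1}\le a_t(1-a_t^{1/\gamma}/4)$. This increases $a_t^{-1/\gamma}$ by at least $1/(4\gamma)$. Since $a_t$ is nonincreasing,

$$a_{T/2}\le\max\{(2\delta)^\gamma,(8\gamma/T)^\gamma\}\lesssim\frac1{\min\{\tau,\tau_T\}} .$$

Summing (12) over the second half of the rounds gives $\mathbb E\|\hat f-f_0\|_*^2\le4a_{T/2}/T\lesssim L^{-2s}$. ∎

### A.6 Proof of Lemma 9

We adapt the covariance method for least-squares SGD (Dieuleveut and Bach, 2016; Jain et al., 2018). All operators here act on $H^s$.

Let $D_j=\eta K_{x_j}\otimes K_{x_j}$ and $\Pi_j=(I-D_n)\cdots(I-D_{j+1})$, with $\Pi_n=I$ and $\Pi=\Pi_0$. Then $\mathbb E\Pi=I-M$. A client that starts from $g$ returns $\Pi g+\zeta$, where $\zeta=\eta\sum_j\epsilon_j\Pi_jK_{x_j}$.

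Since $D_j\preceq I-(I-D_j)^2$, a telescoping sum gives

$$\mathbb E\,\zeta\otimes\zeta=\sigma^2\eta\sum_j\mathbb E\,\Pi_jD_j\Pi_j^*\preceq\sigma^2\eta\,(I-\mathbb E\,\Pi\Pi^*).$$

Write $g_t=(I-M)g_{t-1}+W_t$, where the $W_t$ are martingale differences. Suppose that $\mathbb E\,g_{t-1}\otimes g_{t-1}\preceq\sigma^2\eta I$. The errors are centered and independent of the design, so cross terms vanish and

$$\mathbb E\,W_t\otimes W_t\preceq\frac{\sigma^2\eta}b\Big(\mathbb E\,\Pi\Pi^*-(I-M)^2+I-\mathbb E\,\Pi\Pi^*\Big)=\frac{\sigma^2\eta}b\big(I-(I-M)^2\big).$$

This implies $\mathbb E\,g_t\otimes g_t\preceq\sigma^2\eta I$. By induction, $\mathbb E\,W_t\otimes W_t\preceq2\sigma^2\eta M/b$ for all $t$.

We have $\hat f=\sum_{t\le T}w_t(M)W_t$, where $0\le w_t(\mu)\le\min\{1,2/(T\mu)\}$ on $[0,1]$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$. Then

$$\mathbb E\|\hat f\|_*^2\le\frac{8\sigma^2\eta}m\sum_i(\mu_i+\delta)^\gamma\min\{1,T\mu_i\}^2. \tag{13}$$

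By (5), Lemma 4 and the min-max principle, $\mu_i\lesssim\min\{i^{-c/d},\tau i^{-2s/d}\}$. Hence

$$(\mu_i+\delta)^\gamma\lesssim i^{-2\alpha/d}+1/\tau,\qquad (\mu_i+\delta)^\gamma\mu_i\lesssim i^{-2s/d}.$$

Let $\bar\tau=\min\{\tau,\tau_T\}$, so that $T\bar\tau=L^{2s}$ and $\bar\tau\le L^{2\alpha}$. The sum in (13) is at most a constant times

$$\sum_{i\le L^d}\big(i^{-2\alpha/d}+1/\tau\big)+T\sum_{i>L^d}i^{-2s/d}.$$

If $k\le d-2$, then $2\alpha<d$, and this is $O(L^d/\bar\tau)$. If $k=d-1$, it is $O(L^d\log(eL)/\bar\tau)$. Substituting $\eta=\tau/n$ and applying Lemma 6 completes the proof. ∎

## Appendix B: Supporting Results From the Literature

Besides the Sobolev embedding, trace and interpolation theorems and Weyl's law, we use the following facts.

**Fact 1** (Hsiao and Wendland, 2008, Chapter 7; Shubin, 2001). Consider a kernel on a closed $j$-manifold that is smooth off the diagonal. Suppose that locally it is a smooth function plus a termwise differentiable asymptotic sum $\sum_{i\ge1}k_i(x,y-x)$, where $k_i(x,z)$ is smooth for $z\ne0$ and homogeneous of degree $i$ in $z$. Then it defines a classical pseudodifferential operator of order $-j-1$, whose principal symbol is the Fourier transform of $k_1$. An injective self-adjoint elliptic operator of order $r$ is an isomorphism $H^t\to H^{t-r}$ for every $t$, and its inverse is classical.

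**Fact 2** (Seeley, 1965). The $C^*$-algebra generated by the classical operators of order zero on $\mathcal M$ contains the compact operators and all multiplications by continuous functions. The principal symbol identifies its quotient by the compact operators isometrically with the algebra of continuous functions on the unit sphere bundle. We write $\operatorname{Op}$ for the inverse identification.

**Fact 3** (Blaschke condition). A bounded holomorphic function on a right half-plane that vanishes on an infinite real arithmetic progression is zero. Applying linear functionals extends this to Banach-valued functions.

**Fact 4** (Löwner–Heinz inequality). If $0\preceq A\preceq A'$, then $A^t\preceq A'^{\,t}$ for $0\le t\le1$.
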